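# THE OPTIMAL EXPONENT OF PARAMETRIC METHODS FOR SYMMETRIC MULTIOBJECTIVE FRACTIONAL PROGRAMS OVER CONES

Claude

*Autonomous unpublished manuscript*

**Abstract:** The strong duality theorem of Kaur and Sharma concludes that one point is feasible for both members of a symmetric pair of multiobjective fractional programs. We count the parametric subproblems needed to find such a point within accuracy ε, for methods that access the data only through solutions of these subproblems. Let the ordering cone K be closed, convex and pointed and contain the nonnegative orthant. Let s be the least number of nonzero entries of a nonzero vector in its dual cone. For bounded convex–concave data, $O(\varepsilon^{2-s}\log(1/\varepsilon))$ subproblems suffice if $s\ge3$, and polylogarithmically many suffice if $s\le2$. For every such cone with $s\ge3$, we prove that $\varepsilon^{2-s+o(1)}$ subproblems are necessary, even for bilinear data and randomized methods. The lower bound allows any number of variables and requires the bound on the data to exceed a constant depending on K.

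**Keywords:** Symmetric Duality, Fractional Programs, Ordering Cones, Parametric Methods, Oracle Lower Bounds.

**MSC:** 90C29, 90C32, 90C46, 90C60.

## 1. INTRODUCTION

A duality scheme is symmetric if applying it twice restores the original program. Its strong duality theorem usually concludes that a single point is feasible for both programs and gives them the same value. It is natural to ask how much work is needed to find this point.

Symmetric duality goes back to Dorn [7] and Dantzig et al. [5]. Chandra et al. [2] treated one ratio, and Weir [16] treated several. Dubey and Gupta [8] considered higher order nondifferentiable fractional pairs with cone constraints. Kaur and Sharma [11] replaced the Pareto order in that model by an ordering cone $K$, which confines the multiplier $\lambda$ to $\operatorname{int}K^*$. Their proofs use a parametric form of the programs, of the kind introduced by Dinkelbach [6]. Their strong duality theorem starts from a given efficient solution and does not provide a way to compute one.

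For one ratio, the optimal number of parametric subproblems is studied in [14]. Adsul et al. [1] and Mehta [13] connected parametrized linear programs with low-dimensional fixed points in their work on bimatrix games. The query complexity of fixed points was studied by Hirsch et al. [10] and determined by Chen and Deng [3] and Chen and Teng [4]. Gao et al. [9] showed that Sperner's problem stays hard when only three colours are required. That relaxation resembles the freedom to choose $\lambda$ below, but their bounds do not determine an exponent.

In this paper, we determine how far the conclusion of [11, Theorem 11] can be made constructive by parametric methods. These methods solve parametric saddle point problems and inspect the data only through the solutions obtained. For a closed convex pointed cone $K\supseteq\mathbb R^k_+$, let $s(K)$ be the smallest support size of a nonzero vector of $K^*$. For convex–concave data in unrestricted dimension, with a fixed and sufficiently large bound on the data, the optimal exponent of $1/\varepsilon$ is

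$$\max\{s(K)-2,\,0\}.$$

The upper bound adapts the divide-and-conquer search of [3, 10]. The main result is the lower bound. Its difficulty is that the method chooses the multiplier, and the objectives carrying weight can change from one admissible multiplier to another. We construct instances that hide the same $(s(K)-1)$-dimensional fixed point from all admissible multipliers.

## 2. PRELIMINARIES AND DEFINITIONS

Throughout, $K\subseteq\mathbb R^k$ is a closed convex pointed cone containing $\mathbb R^k_+$, and $K^*=\{\lambda:\lambda^Tz\ge0\ \forall z\in K\}$. Let $e=(1,\dots,1)^T$ and

$$\Delta=\{\lambda\ge0:e^T\lambda=1\},\qquad \Lambda=K^*\cap\Delta.$$

The set $\Lambda$ is compact, and $\Delta\cap\operatorname{int}K^*$ is dense in it. The product $\circ$ and the exponential of vectors are componentwise. An unlabelled vector norm is Euclidean.

**Definition 1.** *The index $s=s(K)$ is the least number of nonzero entries of a vector in $\Lambda$.*

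By separation, $s-1$ is the largest $j$ such that the projection of $K$ on any $j$ coordinates is all of $\mathbb R^j$. Thus arbitrary losses in any $s-1$ objectives can be outweighed by gains in the others.

**Special Cases:**

1. For $1\le j<k$, the vectors in which every sum of $j$ entries is nonnegative form a cone of index $j$. The case $j=1$ is the Pareto cone.
2. For every $\varrho>0$, the cone $\{z:z_i+\varrho\,e^Tz\ge0\ \forall i\}$ has index $k$.

In the rest of this section, $s\ge3$ and $d=s-1$. Write $[N]=\{1,\dots,N\}$.

**Definition 2.** [4] *A Brouwer function on $[N]^d$ is a map $\phi$ whose values are $0$ or signed coordinate unit vectors, such that $p+\phi(p)\in[N]^d$ for all $p$, and $\|\phi(p)-\phi(p')\|_\infty\le1$ whenever $\|p-p'\|_\infty\le1$.*

**Theorem 3 (Chen and Teng [4, Theorem 2.2]).** *For fixed $d\ge2$, a randomized algorithm that finds a zero of every Brouwer function on $[N]^d$ needs $\Omega(N^{d-1})$ expected evaluations in the worst case.*

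For $p\in\mathbb Z^d$, let $\bar p$ be its coordinatewise projection on $[N]^d$. Put

$$U(p/N)=-\frac{\bar p+\phi(\bar p)}N,\qquad \Phi(p/N)=-\frac{\phi(\bar p)}N.$$

Extend both maps multilinearly on the grid cells, and let $V(z)=z+U(z)$. Then $U-\Phi$ does not depend on $\phi$, and

$$\|U(z)\|_\infty\le1,\qquad \|U(z)-U(z')\|_1\le3\|z-z'\|_1,\qquad \|\Phi(z)\|_1\le1/N.\tag{1}$$

**Lemma 4.** *If $\|V(z)\|_1<1/N$, then any cell containing $z$ has a vertex $p/N$ with $p\in[N]^d$ and $\phi(p)=0$.*

*Proof.* The integer $NV_j(p/N)=p_j-\bar p_j-\phi_j(\bar p)$ cannot take opposite signs at two vertices of a cell. If $1\le p_j\le N$ at all the vertices, this follows from the last condition of Definition 2. Otherwise $p_j\ge N$ at all of them or $p_j\le1$ at all of them, and it follows from $\bar p+\phi(\bar p)\in[N]^d$.

Hence $N\|V(z)\|_1$ is a convex combination of the integers $N\|V(p/N)\|_1$, and one of these is zero. At that vertex $p=\bar p+\phi(\bar p)\in[N]^d$. So $p=\bar p$ and $\phi(p)=0$. □

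Let $\mathcal P_n$ be the space of polynomials of degree at most $n$ in $w\in[0,1]^k$, with the supremum norm. We use two classical facts (see [15]).

- Markov's inequality gives $\|\partial_ip\|\le2n^2\|p\|$ for $p\in\mathcal P_n$.
- Let $S_nF\in\mathcal P_n$ be the truncated product Chebyshev expansion of $F$. The operator $S_n$ is linear, and $\|F-S_nF\|_{C^1}=O(n^{-j})$ for every $j$, uniformly on bounded subsets of $C^\infty([0,1]^k)$. Indeed, the coefficients are Fourier coefficients of a smooth periodic function, and the $C^1$ norms of the basis polynomials grow polynomially.

Let $B$ be the $k\times d$ matrix with rows $B_i^T=(i,i^2,\dots,i^d)$. For a scalar function $F$ on $\mathbb R^k_+\setminus\{0\}$, put

$$\mathcal DF(\lambda)=\sum_{i=1}^k\lambda_i\,\partial_iF(\lambda)\,B_i.$$

This is the gradient of $u\mapsto F(\lambda\circ\exp(Bu))$ at $u=0$. Functions on $\Delta$ are identified with functions homogeneous of degree zero. Smooth means $C^\infty$ up to the boundary.

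The next lemma is the place where the index enters the lower bound.

**Lemma 5.** *There is a smooth map $\alpha:\Delta\to\mathbb R^d$ such that the matrix $\mathcal D\alpha=(\mathcal D\alpha_1,\dots,\mathcal D\alpha_d)$ is the identity on $\Lambda$.*

*Proof.* For $I\subseteq[k]$ with $|I|=s$, let $\Omega_I=\{\lambda\in\Delta:\lambda_i>0\ \forall i\in I\}$. By Definition 1, these relatively open sets cover $\Lambda$. On $\Omega_I$, the Vandermonde system

$$\log\lambda_i=c+B_i^T\alpha^I,\qquad i\in I,$$

determines a smooth map $\alpha^I$ with $\alpha^I(\lambda\circ\exp(Bu))=\alpha^I(\lambda)+u$. Thus $\mathcal D\alpha^I$ is the identity. Let $\Pi_I(\lambda)\in\Delta$ be the normalization of $\lambda\circ\exp(-B\alpha^I(\lambda))$. It has the same support as $\lambda$, and it is unchanged when $\lambda$ is replaced by $\lambda\circ\exp(Bu)$.

We prove the assertion for every compact set $\Sigma$ covered by a family of sets $\Omega_I$, by induction on the size of the family. The empty family is trivial. Otherwise, write $\Sigma=\Sigma'\cup\Sigma''$ with compact sets $\Sigma''\subseteq\Omega_I$ and $\Sigma'\subseteq\Omega'$, where $\Omega'$ is the union of the other members.

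Since $\Pi_I$ preserves supports, $\Pi_I(\Sigma'\cap\Sigma'')$ is a compact subset of $\Omega'$. Choose a smooth $\chi_0$ that equals 1 near this subset and has compact support in $\Omega'$. On $\Omega_I$, put $\chi=\chi_0(\Pi_I)$. Then $\mathcal D\chi=0$, and $\chi=1$ on an open set $O\supseteq\Sigma'\cap\Sigma''$. The set

$$\Sigma'\cup\{\lambda\in\Sigma'':\Pi_I(\lambda)\in\operatorname{supp}\chi_0\}$$

is compact and lies in $\Omega'$. Let $\alpha'$ be the map given for it by the induction hypothesis.

The closed sets $\Sigma'\cup(\Delta\setminus\Omega_I)$ and $\Sigma''\setminus O$ are disjoint. Choose a smooth $\psi$ equal to 0 near the first and to 1 near the second. Then

$$\alpha=\alpha'+\psi(1-\chi)(\alpha^I-\alpha')$$

is smooth on $\Delta$. Near $\Sigma'$ it equals $\alpha'$. Near $\Sigma''$ it equals $\chi\alpha'+(1-\chi)\alpha^I$, so $\mathcal D\alpha=\chi\mathcal D\alpha'+(1-\chi)\mathcal D\alpha^I$ there. At each point of $\Sigma''$, either $\chi=0$ or $\mathcal D\alpha'$ is the identity. This completes the induction. □

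## 3. SYMMETRIC PROGRAMS AND PARAMETRIC METHODS

Let $X$ and $Y$ be nonempty compact convex sets of arbitrary finite dimensions, and let $M\ge1$. An *$M$-bounded instance* consists of continuous functions $f_i,g_i$ on $X\times Y$, $i=1,\dots,k$, such that:

(1.) $f_i$ and $-g_i$ are convex in $x$ and concave in $y$;

(2.) $1/M\le g_i\le M$ and $0\le f_i\le Mg_i$.

The instance is *bilinear* if all these functions are affine in each variable. Put $r_i=f_i/g_i$ and

$$\Psi_{\lambda,l}(x,y)=\sum_{i=1}^k\lambda_i\big(f_i(x,y)-l_ig_i(x,y)\big).$$

We consider the following pair.

**Primal (P)**

$$K\text{-Min } l\quad\text{subject to}\quad l=r(x,y),\quad \Psi_{\lambda,l}(x,\cdot)\le0\text{ on }Y,$$
$$(x,y)\in X\times Y,\quad\lambda\in\Delta\cap\operatorname{int}K^*.$$

**Dual (D)**

$$K\text{-Max } m\quad\text{subject to}\quad m=r(u,v),\quad \Psi_{\lambda,m}(\cdot,v)\ge0\text{ on }X,$$
$$(u,v)\in X\times Y,\quad\lambda\in\Delta\cap\operatorname{int}K^*.$$

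For bilinear instances, these are the programs (EMNSP) and (EMNSD) of [11], restricted to bases of the constraint cones. To see this, let $A_1$ and $A_2$ be generated by $X\times\{1\}$ and $Y\times\{1\}$, and extend the data to bilinear forms. Take the support functions and higher order terms to be zero. Constraints (2) and (6) of [11] become the inequalities above. Its constraints (3) and (7) hold with equality, because $l=r(x,y)$ and $m=r(u,v)$.

**Definition 6.** *A triple $(\lambda,x,y)\in(\Delta\cap\operatorname{int}K^*)\times X\times Y$ is an $\varepsilon$-solution if, for $l=r(x,y)$,*

$$\Psi_{\lambda,l}(x,\cdot)\le\varepsilon\ \text{ on }Y,\qquad \Psi_{\lambda,l}(\cdot,y)\ge-\varepsilon\ \text{ on }X.$$

For $\varepsilon=0$, the same point is feasible for (P) and (D), with equal values. This is the first conclusion of [11, Theorem 11]. We do not assume the regularity hypotheses of that theorem, and we do not require $K$-efficiency.

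**Definition 7.** *A parametric method knows $K,M,X,Y$ and $\varepsilon$. In one call, it chooses $(\lambda,l)\in\Delta\times[0,M]^k$ and receives some saddle point of $\Psi_{\lambda,l}$. Its only other information consists of the functions*

$$f_i(x,\cdot),\quad g_i(x,\cdot),\quad f_i(\cdot,y),\quad g_i(\cdot,y),$$

*where $x$ and $y$ range over the convex hulls of the first and second components returned so far. This information and all computation are free.*

In particular, the method knows all derivatives in $x$ alone or in $y$ alone at those points, whenever they exist.

Let $\operatorname{Comp}(K,M,\varepsilon)$ be the infimum of the worst-case expected number of calls, over randomized parametric methods that always output an $\varepsilon$-solution. The worst case is over $M$-bounded instances and valid answers to the calls.

## 4. COMPLEXITY RESULTS

We first prove the upper bound.

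**Theorem 8 (Upper Bound Theorem).** *Fix $K$ and $M$, and let $0<\varepsilon\le1/2$. A deterministic parametric method finds an $\varepsilon$-solution of every $M$-bounded instance with $O(\varepsilon^{2-s}\log(1/\varepsilon))$ calls if $s\ge3$, and with $O(\log^s(1/\varepsilon))$ calls if $s\le2$.*

*Proof.* Fix $\lambda\in\Lambda$ with support of size $s$, say $[s]$. Write $\Psi_l=\Psi_{\lambda,l}$, let $\operatorname{val}(l)$ be its saddle value, and put $|l|_\lambda=\sum_i\lambda_i|l_i|$. The bounds on $g_i$ give

$$|\Psi_l-\Psi_{l'}|\le M|l-l'|_\lambda,\qquad \operatorname{val}(l)-\operatorname{val}(l')\ge |l-l'|_\lambda/M\quad\text{if }l\le l'.\tag{2}$$

For $\tau\in[-M,M]^{s-1}$, put $\tau_s=0$. Let $l_i(\tau,\sigma)$ be the projection of $\tau_i+\sigma$ on $[0,M]$ for $i\le s$, and let it be 0 for $i>s$. The value at $l(\tau,\sigma)$ is nonnegative for $\sigma=-M$ and nonpositive for $\sigma=2M$.

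Take a dyadic grid of mesh $\zeta$ on the cube. At any grid point $v$, bisection with $O(\log(1/\zeta))$ calls gives $l^v=l(v,\sigma_v)$ with $|\operatorname{val}(l^v)|\le\zeta$, together with a saddle point $(x^v,y^v)$. Interpolate these saddle points multilinearly to obtain $(x(\tau),y(\tau))$, and define

$$Z_i(\tau)=\tau_i-(r_i-r_s)(x(\tau),y(\tau)),\qquad i<s.$$

The map $Z$ is the identity minus a continuous self-map of the cube. So it has a zero on the boundary or has degree one.

Split the current cube into $2^{s-1}$ equal subcubes, and run the bisections only at grid points on their boundaries. This determines $Z$ on those boundaries. Either we find a zero there, or some subcube has nonzero degree and we continue with it. In the last cell, $Z$ is known completely. We therefore find a zero $\tau$ using $O(\zeta^{2-s})$ grid points if $s\ge3$, and $O(\log(1/\zeta))$ if $s=2$. For $s=1$, the cube is a single point.

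Put $(x,y)=(x(\tau),y(\tau))$ and $l=r(x,y)$. Since $Z(\tau)=0$, the vectors $l$ and $l(\tau,l_s)$ agree on $[s]$. Choose $l^*=l(\tau,\sigma^*)$ with $\operatorname{val}(l^*)=0$. For each vertex $v$ used in the interpolation, $l(\tau,\sigma_v)$ is within $\zeta$ of $l^v$ in each coordinate and is comparable with $l^*$. Hence (2) gives $|l^v-l^*|_\lambda=O(\zeta)$. By (2), convexity and concavity,

$$\Psi_{l^*}(x,\cdot)\le O(\zeta),\qquad \Psi_{l^*}(\cdot,y)\ge-O(\zeta).\tag{3}$$

In particular, $\sum_i\lambda_ig_i(x,y)(l_i-l_i^*)=O(\zeta)$. All terms of this sum have the same sign, so $|l-l^*|_\lambda=O(\zeta)$. Thus (3) also holds for $l$.

Take $\zeta$ of order $\varepsilon$ so that the errors are at most $\varepsilon/2$. Finally, replace $\lambda$ by a point of $\Delta\cap\operatorname{int}K^*$ at $\ell_1$-distance at most $\varepsilon/(2M^2)$. This changes $\Psi_l$ by at most $\varepsilon/2$. □

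For the lower bound, let $s\ge3$ and fix a Brouwer function $\phi$. We first construct functions of the multiplier whose critical points in $\Lambda$ reveal a zero of $V$. With $\alpha$ from Lemma 5, put

$$h=B\alpha,\qquad \mu=\lambda\circ\exp(-h),\qquad \bar\mu=e^T\mu,\qquad z(\lambda,\nu)=\frac{B^T(\nu\circ\exp(-h))}{\bar\mu}$$

for $\nu\in\mathbb R^k$. On $\Lambda$ we have $\mathcal Dh_i=B_i$, and therefore

$$\mathcal D\mu_i=0,\qquad i=1,\dots,k.\tag{4}$$

Let $H=\exp(\max_\Delta\|h\|_\infty)$ and $L=1+3\max_\Delta\|\alpha\|_\infty$.

Given $0<\delta\le1$ and $R_0>0$, choose a smooth $\theta:\mathbb R^k\to[0,1]$ and a number $R_1$ such that

$$\theta(\nu)=1\ \text{ if }\|\nu\|\le R_0,\qquad \theta(\nu)=0\ \text{ if }\|\nu\|\ge R_1,\qquad \|\nu\|\,\|\nabla\theta(\nu)\|\le\delta^2.$$

A slowly decreasing function of $\log\|\nu\|$ has these properties. For $b\in\mathbb R^d$ and $q\in[-1,1]^d$, define $W(\lambda,\nu;b,q)=W_0+\delta W_1$, where

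$$W_0=\sum_{i=1}^k\nu_i\exp\!\big(-\theta(\nu/e^T\lambda)\,h_i\big),\qquad W_1=\bar\mu\,\big[\alpha^T(z+U(b))+Lq^T(z-b)\big].$$

The function $W$ is homogeneous of degree one in $(\lambda,\nu)$. Put

$$G_i(\lambda,\nu;b,q)=\lambda_i\,\partial_{\lambda_i}W+\nu_i\,\partial_{\nu_i}W.$$

For $\nu=\lambda\circ a$, this is $\lambda_i$ times the $i$th partial derivative of $\lambda\mapsto W(\lambda,\lambda\circ a;b,q)$.

**Lemma 9.** *One can choose $\delta$, $\theta$ and constants $R,C$, depending only on $K$, such that the following hold for $\lambda\in\Delta$ and $q\in[-1,1]^d$.*

(i) *For all $\nu$ and $b$, we have $1/(2H)\le\partial_{\nu_i}W\le2H$.*

*In (ii) and (iii), let $a\in[-R,R]^k$, $\nu=\lambda\circ a$ and $b=z(\lambda,\nu)$.*

(ii) *If $|a_i|=R$, then $a_iG_i\ge0$.*

(iii) *If $\lambda\in\Lambda$ and $\|G\|\le\delta$, then $\|V(b)\|\le C\|G\|$.*

*Proof.* The implied constants in this proof do not depend on $\delta,\theta,R_0,R_1,R$ or $\phi$. Write $\theta=\theta(\nu)$ and $\hat\nu=\nu\circ\exp(-\theta h)$. Differentiation gives

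$$\partial_{\nu_i}W_0=\exp(-\theta h_i)+O(\delta^2),\qquad \partial_{\lambda_i}W_0=-\theta\,(\partial_i\alpha)^TB^T\hat\nu+O(\delta^2\|\nu\|).\tag{5}$$

Both error terms vanish when $\nabla\theta(\nu)=0$. Also $\partial_{\nu_i}W_1=O(1)$, so (i) holds for small $\delta$.

At $b=z(\lambda,\nu)$, we have $\partial_{\lambda_i}W_1=O(1+\|\nu\|)$. Consequently,

$$G_i=\hat\nu_i-\theta\lambda_i(\partial_i\alpha)^TB^T\hat\nu+O(\delta+\delta\|\nu\|),\tag{6}$$

$$|\partial_{\lambda_i}W|\le C_2(R_1+1+\delta\|\nu\|)\tag{7}$$

for a constant $C_2$.

Now let $\lambda\in\Lambda$. For fixed $a$, both $\bar\mu$ and $z(\lambda,\lambda\circ a)=B^T(\mu\circ a)/\bar\mu$ are functions of $\mu$. By (4) and Lemma 5, applying $\mathcal D$ to $W_1(\lambda,\lambda\circ a;b,q)$, with $a,b,q$ held fixed, gives $\bar\mu(z+U(b))=\bar\mu V(b)$. Together with (5) and Lemma 5, this yields

$$B^TG=(1-\theta)B^T\hat\nu+\delta\bar\mu V(b)+O(\delta^2\|\nu\|).\tag{8}$$

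The error term again vanishes when $\nabla\theta(\nu)=0$. By (1),

$$\bar\mu V(b)=B^T(\nu\circ\exp(-h))+O(1)=B^T\hat\nu+O\big(1+(1-\theta)\|\nu\|\big).$$

If $\|G\|\le\delta$, substitution in (8) gives

$$(1-\theta+\delta)B^T\hat\nu=O\big(\delta+\delta(1-\theta+\delta)\|\nu\|\big).$$

Hence $B^T\hat\nu=O(1+\delta\|\nu\|)$. By (6), there is a constant $C_1$ such that

$$\|\nu\|\le H\|\hat\nu\|\le C_1(1+\delta\|\nu\|).$$

We now fix $\delta\le\min\{1/(2C_1),1/(4HC_2)\}$ small enough for (i). We then set $R_0=2C_1+1$, choose $\theta$ and $R_1$, and put $R=4HC_2(R_1+1)$.

Under the assumptions of (iii), $\|\nu\|\le2C_1<R_0$. Thus (8) becomes the identity $B^TG=\delta\bar\mu V(b)$. Since $\bar\mu\ge1/H$, this proves (iii).

For (ii), note that $\|\nu\|\le R$, so (7) gives $|\partial_{\lambda_i}W|\le R/(2H)$. The assertion follows from (i) and $G_i=\lambda_i(a_i\partial_{\nu_i}W+\partial_{\lambda_i}W)$. □

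The function $W$ is nonlinear in $\lambda$, whereas $\Psi_{\lambda,l}$ is linear in $\lambda$. The next lemma produces polynomials and their gradients from bilinear games. As in the moment approach of Lasserre [12], points are replaced by linear functionals on polynomials. For $n\ge1$ and a constant $C_0$, let

$$\Xi=\{\xi\in\mathcal P_n^*:\xi(1)=1,\ \|\xi\|\le3\},\qquad \mathcal B=\{\beta\in\mathcal P_{n-1}^k:\|\beta_i\|\le C_0+1\ \forall i\}.$$

**Lemma 10.** *Let $P_q\in\mathcal P_n$ depend affinely on $q\in[-1,1]^d$, with $\|\partial_iP_q\|\le C_0$. For $\lambda\in\Delta$, put*

$$\rho_i(\xi;q,\beta)=\xi(P_q+\beta_i-w^T\beta),\qquad \rho=\sum_i\lambda_i\rho_i.$$

*Consider the game in which $\xi\in\Xi$ minimizes $\rho$ and $(q,\beta)\in[-1,1]^d\times\mathcal B$ maximizes it.*

(i) *Its value is $\Gamma=\max_qP_q(\lambda)$, and the evaluation functional $\operatorname{ev}_\lambda$ is optimal.*

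(ii) *If $\max\rho(\xi;\cdot)-\min\rho(\cdot\,;q,\beta)\le\gamma$, then*

$$\rho_i(\xi;q,\beta)=P_q(\lambda)+\partial_iP_q(\lambda)-\lambda^T\nabla P_q(\lambda)+O(n^2\gamma),$$

*with a constant depending only on $C_0$.*

*Proof.* For a polynomial $p$, put $\mathcal Hp(w)=\int_0^1\nabla p(\lambda+\tau(w-\lambda))\,d\tau$. Then

$$p=p(\lambda)+(w-\lambda)^T\mathcal Hp,\qquad \|(\mathcal Hp)_i\|\le\|\partial_ip\|.$$

We have $\rho=\xi(J)$, where $J=P_q+(\lambda-w)^T\beta$. This equals $P_q(\lambda)$ if $\xi=\operatorname{ev}_\lambda$, and also if $\beta=\mathcal HP_q$. This proves (i).

For (ii), the functionals $\operatorname{ev}_\lambda\pm(\operatorname{ev}_w-\operatorname{ev}_\lambda)$ belong to $\Xi$. Hence

$$J(\lambda)-|J(w)-J(\lambda)|\ge\Gamma-\gamma\qquad\forall w\in[0,1]^k.$$

Since $J(\lambda)\le\Gamma$, we obtain $\|J-J(\lambda)\|\le\gamma$. This bound and Markov's inequality give

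$$|\xi(J)-P_q(\lambda)|\le3\gamma,\qquad |\partial_iP_q(\lambda)-\beta_i(\lambda)|=|\partial_iJ(\lambda)|\le2n^2\gamma.$$

Let $q^*$ attain $\Gamma$. Testing $\xi$ against $(q^*,\mathcal HP_{q^*}\pm\beta')$ gives $|\xi((w-\lambda)^T\beta')|\le\gamma$ whenever all $\|\beta'_j\|\le1$. With $\beta'=\mathcal H\beta_i/(2n^2(C_0+1))$, we obtain

$$|\xi(\beta_i)-\beta_i(\lambda)|\le2n^2(C_0+1)\gamma.$$

Substituting these estimates in $\rho_i=\xi(J)+\xi(\beta_i)-\sum_j\lambda_j\xi(\beta_j)$ proves (ii). □

**Theorem 11 (Lower Bound Theorem).** *Let $K\supseteq\mathbb R^k_+$ be a closed convex pointed cone of index $s\ge3$. There is a constant $M_0(K)$ such that, for every $M\ge M_0(K)$ and every $\kappa_0>0$,*

$$\operatorname{Comp}(K,M,\varepsilon)\ge\varepsilon^{\,2-s+\kappa_0}$$

*for all sufficiently small $\varepsilon$. The bound already holds on bilinear instances of dimension polynomial in $1/\varepsilon$.*

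*Proof.* Fix $0<\kappa<1/3$, and put

$$n=\lceil\varepsilon^{-\kappa}\rceil,\qquad N=\lfloor\varepsilon^{3\kappa-1}\rfloor.$$

Then $n^2\varepsilon=o(1/N)$. Let $\phi$ be a Brouwer function on $[N]^d$. All constants below depend only on $K$, and $\varepsilon$ is sufficiently small in terms of $K$ and $\kappa$.

**Step 1: The instance.** Choose $R'$ so that $\|z(\lambda,\nu)\|_\infty\le R'$ for $\lambda\in\Delta$ and $\|\nu\|\le R$. Let $\mathcal C$ be a grid of mesh comparable to $\varepsilon$ in $[-R,R]^k\times[-R',R']^d$. We write its points as $c=(a,b)$.

Multiply the functions $w\mapsto W(w,w\circ a;b,q)$ by a fixed smooth cutoff, equal to 0 near the origin and to 1 near $\Delta$. By (1), the resulting functions $F_{c,q}$ lie in a fixed bounded subset of $C^\infty([0,1]^k)$. Hence the polynomials $P_{c,q}=S_nF_{c,q}$ are affine in $q$ and satisfy

$$\|P_{c,q}-F_{c,q}\|_{C^1}\le\varepsilon.\tag{9}$$

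The only part of $W$ that depends on $\phi$ is $\delta\bar\mu\,\alpha^T\Phi(b)$. By (1), its contribution $\tilde Q_c$ to $P_{c,q}$ has $C^1$ norm at most $C_3/N$. Put $Q_c=\tilde Q_c+3C_3/N$. Then $P_{c,q}-Q_c$ is independent of $\phi$, and

$$0\le\xi(Q_c)\le6C_3/N\qquad\forall\xi\in\Xi.\tag{10}$$

Let $C_0$ be a uniform bound for the $C^1$ norms of $P_{c,q}$ and $P_{c,q}-Q_c$. Define

$$X=\Big\{(x_c)_{c\in\mathcal C}:\ x_c\in\mathcal P_n^*,\ \|x_c\|\le3x_c(1),\ \sum_cx_c(1)=1\Big\},$$

$$Y=\prod_{c\in\mathcal C}\Big(\big[\tfrac1{4H},4H\big]^k\times[-1,1]^d\times\mathcal B\times[0,1]\Big).$$

These sets are compact, convex and independent of $\phi$. A point of $X$ has the form $x_c=\pi_c\xi_c$, where $\pi$ is a probability vector and $\xi_c\in\Xi$. We write the blocks of $y\in Y$ as $(\eta^c,q^c,\beta^c,\sigma^c)$. The variables $\sigma^c$ will serve to hide $\phi$ from the method. With $T=R+12H(k+2)(C_0+1)$, put

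$$g_i=\sum_cx_c(1)\,\eta_i^c,$$

$$f_i=\sum_c\Big[x_c(1)\,\eta^c_i(T-a_i)+x_c\big(P_{c,q^c}-\sigma^cQ_c+\beta^c_i-w^T\beta^c\big)\Big].$$

These functions are affine in each variable. They satisfy $1/(4H)\le g_i\le4H$ and $0\le f_i\le2Tg_i$. So the instance is $M_0$-bounded for $M_0=\max\{4H,2T\}$.

**Step 2: The values of the blocks.** Let $\lambda\in\Delta$ and $l\in\mathbb R^k$. Put $t=Te-l$, let $\bar t$ be its projection on $[-R,R]^k$, and set

$$\bar\nu=\lambda\circ\bar t,\qquad \bar z=z(\lambda,\bar\nu),\qquad D_c=\sum_i\lambda_i|\bar t_i-a_i|+\|\bar z-b\|_1.$$

Let $\rho^c_i$ be the payoff of Lemma 10 for the polynomials $P_{c,q}$. Then

$$f_i-l_ig_i=\sum_c\pi_c\big[\eta_i^c(t_i-a_i)+\rho_i^c(\xi_c;q^c,\beta^c)-\sigma^c\xi_c(Q_c)\big].\tag{11}$$

Thus $\Psi_{\lambda,l}=\sum_c\pi_c\Psi_c$, where $\Psi_c$ involves only block $c$. Put $\omega(u)=\max\{u/(4H),4Hu\}$. By (10) and Lemma 10(i), the game $\Psi_c$ has value

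$$E_c=\sum_i\lambda_i\,\omega(t_i-a_i)+\max_qP_{c,q}(\lambda).$$

We claim that, for constants $c_1,c_2>0$,

$$E^*+c_1D_c-\varepsilon\le E_c\le E^*+c_2D_c+\varepsilon,\tag{12}$$

where

$$E^*=\sum_i\lambda_i\,\omega(t_i-\bar t_i)+W_0(\lambda,\bar\nu)+\delta\bar\mu\,\alpha^TV(\bar z).$$

Indeed, $\omega(t_i-a_i)=\omega(t_i-\bar t_i)+\omega(\bar t_i-a_i)$, because the two differences do not have opposite signs. By Lemma 9(i), the coordinate difference quotients of $\max_qW$ in $\nu$ lie in $[1/(2H),2H]$. Changing one coordinate at a time shows that

$$\sum_i\lambda_i\,\omega(\bar t_i-a_i)+\max_qW(\lambda,\lambda\circ a;b,q)-\max_qW(\lambda,\bar\nu;b,q)$$

lies between $1/(4H)$ and $4H$ times $\sum_i\lambda_i|\bar t_i-a_i|$. Moreover,

$$\max_qW(\lambda,\bar\nu;b,q)=W_0(\lambda,\bar\nu)+\delta\bar\mu\,\alpha^TV(\bar z)+\delta\bar\mu\big[\alpha^T(U(b)-U(\bar z))+L\|\bar z-b\|_1\big].$$

By (1), the bracket lies between $\|\bar z-b\|_1$ and $2L\|\bar z-b\|_1$. Together with (9) and $1/H\le\bar\mu\le H$, these estimates prove (12).

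Some grid point has $D_c=O(\varepsilon)$. Therefore

$$\min_cE_c\le E^*+O(\varepsilon).\tag{13}$$

**Step 3: A call needs only $O(1)$ evaluations of $\phi$.** Given a call $(\lambda,l)$, the point $\bar z$ can be computed without $\phi$. Call a block *near* if $\|b-\bar z\|_1\le C_4/N$, and *far* otherwise. By (10), (12) and (13), we can fix $C_4$ so large that every far block satisfies

$$E_c-Q_c(\lambda)>\min_{c'}E_{c'}.$$

The data of all near blocks are determined by $O(1)$ values of $\phi$. After reading these values, we can find a block $c^*$ minimizing $E_c$, since such a block must be near.

Return the point $x$ concentrated on $c^*$, with $\xi_{c^*}=\operatorname{ev}_\lambda$. In each near block, let $y$ be an optimal strategy. In each far block, set $\sigma^c=1$ and choose the other variables optimally for the polynomials $P_{c,q}-Q_c$. This choice is independent of $\phi$, and it guarantees $E_c-Q_c(\lambda)$ by Lemma 10(i). Hence

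$$\Psi_{\lambda,l}(x,\cdot)\le E_{c^*}\le\Psi_{\lambda,l}(\cdot,y),$$

so $(x,y)$ is a saddle point.

The functions $g_i$ do not depend on $\phi$. The functions $f_i(x,\cdot)$ and $f_i(\cdot,y)$ depend on it only through the near blocks. Since the data are affine in each variable, these functions also determine the free information at convex combinations of returned points. Thus the values already read determine everything the method learns.

**Step 4: Every $\varepsilon$-solution reveals a zero of $\phi$.** Let $(\lambda,x,y)$ be an $\varepsilon$-solution and $l=r(x,y)$. Obtain $y'$ from $y$ by setting all $\sigma^c$ to zero. By (10), this adds the same nonnegative function of $x$ to every $f_i$ and leaves $g_i$ unchanged. Hence

$$\Psi_{\lambda,l}(\cdot,y')\ge-\varepsilon,\qquad (f_i-l_ig_i)(x,y')=\Psi_{\lambda,l}(x,y')\in[0,\varepsilon].\tag{14}$$

Let $E_c^+$ be the maximum of $\Psi_c$ against $\xi_c$, and let $E_c^-$ be its minimum against block $c$ of $y'$. The minimizing player can concentrate on any block, and the maximizing player chooses the blocks independently. Therefore

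$$-\varepsilon\le E_c^-\le E_c\le E_c^+,\qquad \sum_c\pi_cE_c^+\le\varepsilon.$$

By (13), $E^*\ge-O(\varepsilon)$. Using (12), we obtain

$$\sum_c\pi_c(E_c^+-E_c^-)\le2\varepsilon,\qquad \sum_c\pi_cD_c=O(\varepsilon).\tag{15}$$

Apply Lemma 10(ii) in block $c$ with $\gamma=E_c^+-E_c^-$. By (9) and Euler's identity for $F_{c,q}$, which is homogeneous of degree one near $\Delta$,

$$\lambda_i\rho_i^c=G_i(\lambda,\lambda\circ a;b,q^c)+O\big(\varepsilon+n^2(E_c^+-E_c^-)\big).$$

The map $G$ is affine in $q$. By (1), it is Lipschitz in $(\nu,b)$ on the relevant bounded set, uniformly in $\phi$. Put $\bar q=\sum_c\pi_cq^c$. Multiplying (11) at $(x,y')$ by $\lambda_i$ and using (14) and (15) gives

$$\lambda_i\,g_i(x,y)\,(t_i-\bar t_i)+G_i(\lambda,\bar\nu;\bar z,\bar q)=O(n^2\varepsilon).\tag{16}$$

If $t_i\ne\bar t_i$, then $|\bar t_i|=R$, and Lemma 9(ii) shows that the two terms in (16) do not have opposite signs. So in all cases $G(\lambda,\bar\nu;\bar z,\bar q)=O(n^2\varepsilon)$. Since $\lambda\in\Lambda$ and $n^2\varepsilon\to0$, Lemma 9(iii) gives $V(\bar z)=O(n^2\varepsilon)$.

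The point $\hat z=\sum_c\pi_cb$ can be read from $x$, and $\hat z-\bar z=O(\varepsilon)$ by (15). Thus

$$\|V(\hat z)\|_1=O(n^2\varepsilon)<1/N.$$

By Lemma 4, at most $2^d$ further evaluations find a zero of $\phi$.

Steps 3 and 4 turn a parametric method making $m_0$ expected calls into an algorithm that finds a zero of $\phi$ with $O(m_0+1)$ expected evaluations. By Theorem 3,

$$m_0=\Omega(N^{d-1})=\Omega\big(\varepsilon^{-(s-2)(1-3\kappa)}\big).$$

Choosing $\kappa$ with $3\kappa(s-2)<\kappa_0$ completes the proof. □

**Corollary 12 (Optimal Exponent).** *For every closed convex pointed cone $K\supseteq\mathbb R^k_+$ and every sufficiently large fixed $M$,*

$$\lim_{\varepsilon\to0}\frac{\log\big(1+\operatorname{Comp}(K,M,\varepsilon)\big)}{\log(1/\varepsilon)}=\max\{s(K)-2,\,0\}.$$

*Proof.* Combine Theorems 8 and 11. □

By the special cases in Section 2, every exponent $0,1,\dots,k-2$ occurs for $k\ge2$. The Pareto cone of [8] has exponent zero, while cones arbitrarily close to it have exponent $k-2$, with a threshold $M_0$ that depends on the cone. Some lower restriction on $M$ is necessary: for $M=1$ the denominators are constant and one call suffices. We do not determine whether the factor $\varepsilon^{o(1)}$ between the two bounds can be removed.
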